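# Voronoï tessellation and numerical integration: the error bound without centroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Pagès' error bound for integration on a convex compact set $C\subset\mathbb R^d$ with Voronoï weights. The bound concerns Hölder functions and, when the nodes minimize the quadratic quantization error, functions with a Hölder gradient. In the second case, the usual proofs first show that each node is the centroid of its cell. We dispense with this step: if $f$ violated the bound, moving the nodes along the gradient of $\pm f$ would lower the quantization error. The argument is one pointwise inequality, integrated once. When $C$ has non-empty interior, it applies to every probability measure on $C$, and to local as well as global minima.

## 1 Introduction, definitions and notation

To integrate a function from $n$ of its values, one has to choose nodes and weights. Monte Carlo and quasi-Monte Carlo methods use equal weights. The quantization method of Pagès (cf. [7], [8]) gives each node the mass of its Voronoï cell, and places the nodes so as to minimize the mean of a power of the distance to the nearest one. Theorem 1 of [7] bounds the resulting error. Its substance is that, for quadratically optimal nodes, the first order term of Taylor's formula does not appear in the bound.

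The proofs known to us obtain this from *stationarity*: an optimal node is the centroid of its cell, a property going back to Steinhaus [10] and Lloyd [6]. They reach it in one of two ways.

The first, outlined in [7], shows that the optimal nodes are distinct and interior to $C$, proves that the quantization error is differentiable at such points, and sets its gradient to zero.

The second is the simplest we know (cf. [9], Proposition 1 and Section 4.2; see also [1], [3]). An optimal quantization $\widehat X$ of a random vector $X$ is a best $L^2$ approximation of $X$ among functions of $\widehat X$. Hence $\widehat X=\mathbb E(X\mid\widehat X)$. One then conditions Taylor's formula on $\widehat X$ and takes $f'(\widehat X)$ out of the conditional expectation. The same argument can be run cell by cell, with centroids and the variance decomposition.

Here we go from minimality to the error bound directly, by comparing the nodes with competitors built from $f$ itself. The idea of perturbing a minimizer along the gradient of a test function is borrowed from Jordan, Kinderlehrer and Otto [4], who use it to derive the Fokker–Planck equation from a variational scheme.

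The setting is as follows.

- $C\subset\mathbb R^d$ is convex and compact, with non-empty interior $\mathring C$, and $\mu$ is a Borel probability measure on $C$. The norm $|\cdot|$ is Euclidean.

- For $x=(x_1,\dots,x_n)\in C^n$, the cell $C_i(x)$ is the set of $\omega\in C$ for which $i$ is the smallest index minimizing $|\omega-x_i|$. The cells form a Borel partition of $C$. Some may be empty.

- For a scalar or vector valued map $g$ and $0<\beta\le1$, $[g]_\beta$ is the least constant such that $|g(u)-g(v)|\le[g]_\beta|u-v|^\beta$ on the domain of $g$. With $[g]_0:=2|g|_\infty$ and $0^0:=1$, this inequality also holds for $\beta=0$. The gradient $f'$ is taken on $\mathring C$.

- The quantization error of order $\alpha$ and the integration error are

$$E_n^{\alpha,\mu}(x):=\int_C\min_j|\omega-x_j|^\alpha\,\mu(d\omega)=\sum_{i=1}^n\int_{C_i(x)}|\omega-x_i|^\alpha\,\mu(d\omega),$$

$$R(f,x):=\int_Cf\,d\mu-\sum_{i=1}^n\mu(C_i(x))f(x_i)=\sum_{i=1}^n\int_{C_i(x)}\big(f(\omega)-f(x_i)\big)\,\mu(d\omega).$$

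This contains the setting of [7], where $\mu$ vanishes on every hyperplane. In that case the convex set $C$ lies in no hyperplane, so $\mathring C\neq\emptyset$. Moreover, the cells of [7] differ from ours only on finitely many hyperplanes, so the weights are the same.

## 2 The main result and its proof

**Theorem 1** *Let $f:C\to\mathbb R$ be continuous.*

*(a) If $\alpha\in[0,1]$ and $[f]_\alpha<\infty$, then for every $x\in C^n$,*

$$|R(f,x)|\le[f]_\alpha\,E_n^{\alpha,\mu}(x).$$

*(b) If $\alpha\in[1,2]$, $f$ is $C^1$ on $\mathring C$ and $[f']_{\alpha-1}<\infty$, then for every local or global minimizer $x$ of $E_n^{2,\mu}$ on $C^n$,*

$$|R(f,x)|\le\frac{[f']_{\alpha-1}}{\alpha}\,E_n^{\alpha,\mu}(x).\tag{1}$$

Since $1/\alpha\le1$ in (b), this contains Theorem 1 of [7]. The factor $1/\alpha$ is the usual gain from the integral form of Taylor's remainder (cf. [5] for $\alpha=2$).

**Proof.** (a) Integrate $|f(\omega)-f(x_i)|\le[f]_\alpha|\omega-x_i|^\alpha$ over $C_i(x)$ and sum over $i$.

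(b) Set $K:=[f']_{\alpha-1}/\alpha$ and $M:=|f'|_\infty$. The number $M$ is finite because $[f']_{\alpha-1}$ is finite and $C$ is bounded. We use two textbook facts, whose proofs we recall.

*Taylor's inequality.* For $z,\omega\in\mathring C$,

$$f(\omega)-f(z)-f'(z)\cdot(\omega-z)=\int_0^1\big(f'(z+t(\omega-z))-f'(z)\big)\cdot(\omega-z)\,dt\le K|\omega-z|^\alpha.$$

By convexity $\mathring C$ is dense in $C$, so the bound extends to all $\omega\in C$. Let $z\to x_i$ along a sequence on which $f'(z)$ converges, and call the limit $p_i$. (For an interior node, $p_i=f'(x_i)$.) Then $|p_i|\le M$ and

$$p_i\cdot(\omega-x_i)\ge f(\omega)-f(x_i)-K|\omega-x_i|^\alpha\qquad(\omega\in C).\tag{2}$$

*Projection on $C$.* If $Pz$ is the point of $C$ nearest to $z\in\mathbb R^d$, then

$$|\omega-Pz|\le|\omega-z|\qquad(\omega\in C).\tag{3}$$

Indeed, $t\mapsto|z-Pz-t(\omega-Pz)|^2$ is minimal on $[0,1]$ at $t=0$. Thus $(z-Pz)\cdot(\omega-Pz)\le0$, and expanding $|(\omega-Pz)-(z-Pz)|^2$ gives (3).

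*The comparison.* For $s>0$, move each node to $y_i:=P(x_i+sp_i)\in C$. By (3) and then (2),

$$\min_j|\omega-y_j|^2\le|\omega-x_i-sp_i|^2\le|\omega-x_i|^2-2s\big(f(\omega)-f(x_i)-K|\omega-x_i|^\alpha\big)+s^2M^2 .$$

Integrate over $C_i(x)$ and sum over $i$:

$$E_n^{2,\mu}(y)\le E_n^{2,\mu}(x)-2s\big(R(f,x)-KE_n^{\alpha,\mu}(x)\big)+s^2M^2.\tag{4}$$

Taking $\omega=x_i$ in (3) gives $|y_i-x_i|\le sM$. For small $s$, minimality therefore gives $E_n^{2,\mu}(y)\ge E_n^{2,\mu}(x)$, and so

$$R(f,x)\le KE_n^{\alpha,\mu}(x)+sM^2/2 .$$

Let $s\to0$, and apply the result to $-f$ as well. ∎

## 3 Application to the unit cube with Lebesgue measure

Let $C=[0,1]^d$ and let $\mu$ be the Lebesgue measure. We give two examples.

- *The constant in (1) is attained for $\alpha=2$.* Take $n=1$ and let $c$ be the centre of the cube. Then $E_1^{2,\mu}(x)=d/12+|x-c|^2$ is minimal at $c$. For $f(\omega)=|\omega-c|^2$ we have $[f']_1=2$, and both sides of (1) equal $d/12$.

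- *The argument does not pass through stationarity.* It compares $x$ only with the competitors $y$ built from $f$ and $-f$, and this comparison can succeed when no node is a centroid. Take $d=2$, $x_i=\big(\frac{2i-1}{2n},0\big)$, and let $f$ be as in Theorem 1(b) and depend only on the first coordinate. The cells are vertical strips, with centroids at height $1/2$. The vectors $p_i$ are horizontal, so the $y_i$ remain on the bottom edge. The cells of $y$ are then strips of widths $\ell_i\ge0$ with $\sum_i\ell_i=1$, whence

  $$E_n^{2,\mu}(y)\ge\frac13+\sum_{i=1}^n\frac{\ell_i^3}{12}\ge\frac13+\frac1{12n^2}=E_n^{2,\mu}(x).$$

  So (4) yields (1) for this $x$ too.

## 4 When the minimal tessellation is not reached

In [7] the nodes are computed by a stochastic gradient, which in practice stops short of a minimum. Inequality (4) was derived without any assumption on $x$, so it covers this situation.

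**Proposition 2** *Let $\alpha$ and $f$ be as in Theorem 1(b). For every $x\in C^n$, with $\Delta(x):=E_n^{2,\mu}(x)-\min_{C^n}E_n^{2,\mu}$,*

$$|R(f,x)|\le\frac{[f']_{\alpha-1}}{\alpha}\,E_n^{\alpha,\mu}(x)+|f'|_\infty\sqrt{\Delta(x)}.$$

**Proof.** Apply (4) to $f$ and to $-f$, and use $E_n^{2,\mu}(y)\ge\min_{C^n}E_n^{2,\mu}$. For every $s>0$,

$$|R(f,x)|-KE_n^{\alpha,\mu}(x)\le\frac{\Delta(x)}{2s}+\frac{sM^2}{2}.$$

The infimum of the right-hand side over $s>0$ is $M\sqrt{\Delta(x)}$. ∎

Related bounds for nearly stationary nodes are discussed in [2]. We record this one as a by-product of the proof.

To conclude, let us say what has been simplified. Compared with [7], we need neither the differentiability of $E_n^{2,\mu}$, nor that the nodes be distinct or interior, nor that the cell boundaries be negligible.

The proof in [9] is already short, and the gain over it is smaller. On a convex set it too needs Taylor's inequality up to the boundary and a convexity fact such as (3), and both proofs rest on a first variation of the quadratic error. What disappears is the intermediate stationarity theorem, along with the tools used to prove and apply it: conditional expectation and its $L^2$ characterization or, in the cellwise version, centroids, the variance decomposition and the separate treatment of cells of zero mass. The expansion of one square takes their place.
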